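# Conformal Ambiguity Sets for Cohorts: The Price of Latent Heterogeneity and When It Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

When each instance has its own unobserved law and yields one outcome, conformal guarantees are carried from outcomes to laws by Markov's inequality. This paper determines what the transfer must cost when one decision serves a cohort of $k$ i.i.d. instances. Any convex prediction set for the cohort's empirical distribution, enlarged by $O(1/k)$, covers the average latent law with at most twice its miscoverage, and the factor two is sharp. For a scalar cost with a continuous positive density on a compact interval, and a level $\alpha<1/2$, the worst-case excess miscoverage of the ordinary quantile is $3\varphi(u)/(2uk)+o(1/k)$, where $u=\Phi^{-1}(1-\alpha)$. Our main result concerns ellipsoids in $d\ge9$ bounded features that satisfy a density condition. If the ellipsoid is well centered and well conditioned, and its miscoverage is bounded away from $0$ and $1/2$, the excess is *exactly zero* for all sufficiently large $k$. In this setting, ordinary split conformal prediction with enough calibration cohorts is a valid ambiguity set for every latent structure, with no correction.

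## 1 Introduction

Many decisions are made once for a whole group. A clinic adopts one protocol for next month's patients, and a utility sets one tariff for thousands of households. Each member has its own outcome distribution, shaped by factors that are never recorded. The expected cost of the decision depends on the average of these *latent laws*, and a distributionally robust optimization (DRO) model needs an ambiguity set that contains this average.

Zhang and Zhu (2026) construct such a set for a single instance, using one observation from each historical law. Their method, Conformal-DRO, turns outcome-level validity into a moment bound on the latent law and then applies Markov's inequality. This is the origin of its radius $1/\alpha$. They also report conservatism in the conversion, with coverage near $0.95$ against a target of $0.8$.

This raises a basic question: *how much larger than a prediction set must an ambiguity set be?* It can never be smaller, because the latent laws might be point masses. For one instance the gap is substantial, since the best prediction bound is a quantile and the best latent-cost certificate is a conditional value-at-risk (CVaR). Treating a cohort as one large instance retains that gap.

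Our key observation is that independence leaves an adversary with two competing effects. Replacing outcomes by their conditional means removes variance, which improves coverage. But conditional means can lie on a lattice, and a lattice can place probability just outside the set. If the removed variance is $\delta^2$, the first effect has order $\delta^2$. The second has order $\delta/\sqrt k$ across a flat boundary, so it wins for small $\delta$. We prove that it is $O(\delta^2/k)$ across an ellipsoid in dimension at least nine, where it loses for every $\delta$.

The paper makes three contributions.

(*i*) For arbitrary convex sets and every $k$, passing from outcomes to latent laws at most doubles miscoverage, after an $O(1/k)$ enlargement. The factor is sharp (Theorem 1). For suitably bounded convex sets in finitely many regular features, with miscoverage bounded below $1/2$, the excess is $O(1/k)$. For large $k$, a small random shift removes it (Theorem 2).

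(*ii*) For well-centered, well-conditioned ellipsoids in $d\ge9$ regular features, at fixed levels below $1/2$, the worst-case latent miscoverage *equals* the outcome miscoverage once $k$ is large (Theorem 3). The required cohort size does not depend on the latent structure. This yields exact conformal coverage and a certificate for all decisions at once (Corollaries 1 and 2).

(*iii*) For one decision whose cost has a continuous positive density on a compact interval, we determine the optimal certificate up to $o(k^{-3/2})$ at every level $\alpha<1/2$. Lattice rounding is asymptotically least favorable (Theorem 4).

**Related Work.** Measure inversion is due to Zheng et al. (2026) for parametric models and to Zhang and Zhu (2026) for unrestricted laws. Barber (2020) shows that distribution-free sets for a conditional mean must also predict the outcome. Our results are converses for cohorts. Batch conformal inference (Lee et al., 2024) targets realized outcomes. Repeated observations give information about latent laws (Vandermeulen and Scott, 2019; Ahdritz et al., 2024), but we use none. Ellipsoidal moment sets are standard in DRO (Delage and Ye, 2010).

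A conditional mean is dominated by its outcome in convex order. The sharp tail bound under that order is the CVaR bound (Meilijson and Nádas, 1979; Fresen, 2022), and comparisons for sums derived from convex domination lose constant factors (Bentkus, 2004). For Gaussian vectors, lowering the covariance raises the probability of a symmetric convex set (Anderson, 1955). Ehrhard's inequality gives related statements for convex sets of probability at least $1/2$ (Dadush et al., 2019). Theorem 3 is an exact inequality of Anderson type for non-Gaussian sums.

The closest technical work is the $O(1/k)$ normal approximation for quadratic forms, proved for $d\ge9$ by Bentkus and Götze (1997) and for $d\ge5$ by Götze and Zaitsev (2014). That error does not vanish with $\delta$, so it cannot give an exact inequality. We follow the Bentkus–Götze strategy of showing that large values of a characteristic function are sparse. We replace their multiplicative inequality by a low-rank argument that works for arbitrarily small $\delta$ at a fixed $k$.

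## 2 Problem Setup

Let $\mathcal Y$ be a standard Borel space, and write $\mathbb Qg=\int g\,d\mathbb Q$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

**Assumption 1 (Independent instances).** The historical and future pairs $(\mathbb Q_i,Y_i)$ are i.i.d., with $\mathbb Q_i\sim\Pi$ and $Y_i\mid\mathbb Q_i\sim\mathbb Q_i$.

This is stronger than the exchangeability used by Zhang and Zhu (2026). The data $\mathcal D$ consist of historical outcomes. They identify only the mixture law $P=\int\mathbb Q\,\Pi(d\mathbb Q)$. Let $\mathfrak M(P)$ be the set of all mixing laws $\Pi$ with mixture $P$. For a future cohort $1,\dots,k$, define
$$
\overline{\mathbb Q}=\frac1k\sum_{i=1}^k\mathbb Q_i,\qquad \widehat{\mathbb Q}=\frac1k\sum_{i=1}^k\delta_{Y_i}.
$$
A decision $z$ has expected cost $\overline{\mathbb Q}c(z,\cdot)$ per member. We seek a set $\mathfrak U$ with $\mathbb P\{\overline{\mathbb Q}\in\mathfrak U\}\ge1-\alpha$ for every $\Pi$.

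The *price of latent heterogeneity* of a set is
$$
\sup_{\Pi\in\mathfrak M(P)}\mathbb P\{\overline{\mathbb Q}\notin\mathfrak U\}-\mathbb P\{\widehat{\mathbb Q}\notin\mathfrak U\}.
$$
It is nonnegative, since $\mathbb Q_i=\delta_{Y_i}$ is allowed.

Contexts can be included by treating $(X_i,Y_i)$ as the outcome, $\delta_{X_i}\otimes\mathbb Q_i$ as its law, and $z$ as a policy. All coverage guarantees then hold marginally over contexts. The lower bound in Theorem 4 concerns the model without contexts.

## 3 Valid Ambiguity Set Construction

### 3.1 Arbitrary Convex Sets

Let $\mathcal G$ be a class of bounded measurable functions and let $b:\mathcal G\to\mathbb R$. Both may depend on $\mathcal D$. With $\operatorname{osc}g=\sup g-\inf g$, set
$$
\mathcal C_s=\{\mathbb Q:\ \mathbb Qg\le b(g)+s\operatorname{osc}(g)/k\ \text{ for all }g\in\mathcal G\}.
$$
This form includes Kolmogorov balls and $1$-Wasserstein balls on bounded spaces. We assume that the coverage events are measurable.

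**Theorem 1 (Distribution-free transfer).** *Under Assumption 1, for every $k$,*
$$
\mathbb P\{\overline{\mathbb Q}\notin\mathcal C_2\}\le2\,\mathbb P\{\widehat{\mathbb Q}\notin\mathcal C_0\}.
$$
*The factor $2$ cannot be lowered, even if $\mathcal C_2$ is replaced by $\mathcal C_s$ for any fixed $s$.*

Appendix A contains the proof. The extremal example uses infinitely many features.

### 3.2 Convex Sets in Fixed Dimension

We now constrain a law through $\mathbb Qf$, for a feature map $f:\mathcal Y\to\mathbb R^d$.

**Assumption 2 (Regular features).** Under $P$, the vector $f(Y)$ has mean $\mu$ and covariance $\Sigma\succ0$. The standardized vector $\xi=\Sigma^{-1/2}(f(Y)-\mu)$ satisfies $|\xi|\le B$. For some $j_0\le B$, the sum of $j_0$ independent copies of $\xi$ has a density bounded by $B$.

The assumption restricts only the observable law. It holds, for example, for the nine monomials of degree one and two in a uniform point of $[0,1]^3$, whose joint characteristic function decays polynomially.

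Put $\theta_i=\mathbb E[\xi_i\mid\mathbb Q_i]$ and
$$
Z=\frac1{\sqrt k}\sum_{i=1}^k\xi_i,\qquad W=\frac1{\sqrt k}\sum_{i=1}^k\theta_i,\qquad \delta^2=\mathbb E|\xi_1-\theta_1|^2 .
$$
Thus $Z$ and $W$ are the standardized versions of $\widehat{\mathbb Q}f$ and $\overline{\mathbb Q}f$. A set $K\subset\mathbb R^d$ has outcome miscoverage $\gamma(K)=\mathbb P\{Z\notin K\}$ and latent miscoverage $\beta(K)=\mathbb P\{W\notin K\}$.

**Theorem 2 (Convex sets).** *Suppose Assumptions 1 and 2 hold, and fix $M,\varepsilon>0$. Let $K\subset\{|x|\le M\}$ be closed and convex, with $\gamma(K)\le1/2-\varepsilon$. There are $C$ and $k_0$, depending only on $(d,B,M,\varepsilon)$, such that:*

*(a) $\beta(K)\le\gamma(K)+C/k$.*

*(b) If $k\ge k_0$ and $S\sim N(0,(\log k/k)^2I)$, then $\mathbb E\,\beta(K+S)\le\mathbb E\,\gamma(K+S)$.*

Appendix C contains the proof.

### 3.3 Conformalized Ellipsoids

With enough curvature, neither enlargement nor randomization is needed.

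**Theorem 3 (Zero price).** *Suppose Assumptions 1 and 2 hold with $d\ge9$. Let*
$$
K=\{x:(x-a)^\top A(x-a)\le r\},\qquad I\preceq A\preceq MI .
$$

*(a) For all $M',\varepsilon>0$ there are $k_0$ and $c>0$, depending only on $(d,B,M,M',\varepsilon)$, with the following property. If $k\ge k_0$, $|a|\le M'$ and $\varepsilon\le\gamma(K)\le1/2-\varepsilon$, then*
$$
\beta(K)\le\gamma(K)-c\,\delta^2 .
$$
*In particular, $\sup_{\Pi\in\mathfrak M(P)}\beta(K)=\gamma(K)$.*

*(b) There are $k_1$ and $C$, depending only on $(d,B,M)$, such that $|\beta(K)-\gamma(K)|\le C(1+|a|)^2\delta^2$ for all $k\ge k_1$ and all $a,r$.*

Appendix D contains the proof. Part (a) has no remainder term: every latent structure with $\delta>0$ strictly improves coverage. Some restriction on dimension is necessary, since part (a) fails for $d=1$ (Appendix F).

For a data-driven set, let $\widehat\mu$ be the mean of $f$ over a training sample of at least $k$ instances. Let $\widehat A\succ0$ be any function of that sample such that $\Sigma^{1/2}\widehat A\Sigma^{1/2}$ has condition number at most $M$. A fixed matrix qualifies for some $M$. Write $\|x\|_{\widehat A}^2=x^\top\widehat Ax$.

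Split $nk$ further instances into $n$ calibration cohorts, with feature means $\bar f_1,\dots,\bar f_n$. As in split conformal prediction (Vovk et al., 2005), let $\widehat r$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the scores $\|\bar f_j-\widehat\mu\|_{\widehat A}$. Define
$$
\mathfrak U_\alpha=\{\mathbb Q:\ \|\mathbb Qf-\widehat\mu\|_{\widehat A}\le\widehat r\}.
$$

**Corollary 1 (Exact latent-law coverage).** *Suppose Assumptions 1 and 2 hold with $d\ge9$, and let $0<\alpha<1/2$. There are $k_0$ and $n_0$, depending only on $(d,B,M,\alpha)$, such that for all $k\ge k_0$ and $n\ge n_0$,*
$$
\sup_{\Pi\in\mathfrak M(P)}\mathbb P\{\overline{\mathbb Q}\notin\mathfrak U_\alpha\}=\frac{\lfloor\alpha(n+1)\rfloor}{n+1}\le\alpha .
$$

Appendix E contains the proof. No smaller calibration rank is valid, even for outcomes.

## 4 Distributionally Robust Framework

### 4.1 Simultaneous Risk Certificate

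For costs that are bounded and measurable in $y$, define
$$
\widehat V(z)=\inf_{v\in\mathbb R^d}\Big\{v^\top\widehat\mu+\widehat r\,\|v\|_{\widehat A^{-1}}+\sup_{y}\big[c(z,y)-v^\top f(y)\big]\Big\}.
$$

**Corollary 2 (Decision certificate).** *Under the conditions of Corollary 1, with probability at least $1-\alpha$, the inequality $\overline{\mathbb Q}c(z,\cdot)\le\widehat V(z)$ holds for all $z$ simultaneously.*

Appendix E contains the proof. The decision may therefore be optimized on the calibration data. For a linear cost $z^\top f(y)$, choosing $v=z$ gives the second-order cone objective $z^\top\widehat\mu+\widehat r\|z\|_{\widehat A^{-1}}$.

### 4.2 The Optimal Certificate for One Decision

Fix a decision and write $c(y)$ for its cost, with mean $\mu$ and variance $\sigma^2$ under a known $P$. Let $v_k$ be the $(1-\alpha)$-quantile of $\widehat{\mathbb Q}c$. The smallest valid deterministic certificate is
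$$
V_k^\star=\inf\Big\{v:\ \sup_{\Pi\in\mathfrak M(P)}\mathbb P\{\overline{\mathbb Q}c>v\}\le\alpha\Big\}.
$$

**Theorem 4 (Sharp price for a scalar cost).** *Suppose Assumption 1 holds, and $c(Y)$ is supported on a compact interval on which it has a continuous, strictly positive density. Fix $0<\alpha<1/2$ and put $u=\Phi^{-1}(1-\alpha)$. As $k\to\infty$,*
$$
\sup_{\Pi\in\mathfrak M(P)}\mathbb P\{\overline{\mathbb Q}c>v_k\}=\alpha+\frac{3\varphi(u)}{2u\,k}+o(k^{-1}),
\qquad
V_k^\star=v_k+\frac{3\sigma}{2u\,k^{3/2}}+o(k^{-3/2}).
$$
*The supremum is attained up to $o(1/k)$ by latent costs on a lattice of spacing $6\sigma/(u\sqrt k)$.*

Appendix F contains the proof. The leading excess does not depend on $P$. It is about $0.50/k$ at $\alpha=0.2$ and $0.094/k$ at $\alpha=0.05$.

For comparison, apply Markov's inequality to the cohort as a whole. If $h\ge0$ and $P^{\otimes k}h\le1$, the set of joint laws $\{\mathbb Q:\mathbb Qh\le1/\alpha\}$ contains $P^{\otimes k}$ conditioned on $\{\widehat{\mathbb Q}c>v_k\}$. Whatever $h$ is, its robust value is at least
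$$
\mu+\frac{\varphi(u)}{\alpha}\frac{\sigma}{\sqrt k}+o(k^{-1/2}).
$$
The optimal coefficient is $u$ in place of $\varphi(u)/\alpha$. At $\alpha=0.2$ these are $0.84$ and $1.40$.

## 5 Conclusion

For independent cohorts, the geometry of the ambiguity set governs the price of latent heterogeneity. Arbitrary convex sets can double miscoverage. A half-space in a regular scalar cost adds an explicit term of order $1/k$. A well-centered, well-conditioned ellipsoid in at least nine regular features adds nothing once the cohort is large. The thresholds $k_0$ and $n_0$ come from compactness arguments and are not explicit. Whether the price for deterministic ellipsoids vanishes in dimensions $2\le d\le8$ remains open.

## References

Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., and Wieder, U. (2024). Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6.

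Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.

Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* 32.

Bentkus, V. and Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probab. Theory Related Fields* 109.

Bombieri, E. and Iwaniec, H. (1986). On the order of $\zeta(1/2+it)$. *Ann. Scuola Norm. Sup. Pisa* 13.

Colzani, L., Gigante, G., and Travaglini, G. (2011). Trigonometric approximation and a general form of the Erdős Turán inequality. *Trans. Amer. Math. Soc.* 363.

Dadush, D., Garg, S., Lovett, S., and Nikolov, A. (2019). Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory Comput.* 15.

Delage, E. and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* 58.

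Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* 53.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* 77.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.

Fresen, D. J. (2022). Optimal tail comparison under convex majorization. arXiv:2207.01872.

Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Ann. Probab.* 42.

Lee, Y., Tchetgen Tchetgen, E., and Dobriban, E. (2024). Batch predictive inference. arXiv:2409.13990.

Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* 16.

Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

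Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World.* Springer.

Zhang, L. and Zhu, S. (2026). Conformal-DRO: Distributionally robust optimization with conformalized ambiguity set. arXiv:2609.11073.

Zheng, M., Zhou, W., and Zhu, S. (2026). Conformal inference for latent variables. arXiv:2608.03607.

---

# Supplementary Materials

## A Proof of Theorem 1

**Step 1: A median bound.** Let $S$ be a sum of independent centered variables bounded by $1$ in absolute value, and let $s^2$ be its variance. We claim that $\mathbb P\{S<-2\}\le1/2$.

For $s\le2$, Cantelli's inequality gives the bound $s^2/(s^2+4)\le1/2$. For $s>2$, the third absolute moments sum to at most $s^2$. The Berry–Esseen inequality with constant $0.56$ (Shevtsova, 2010) and concavity of $\Phi$ on $[0,1]$ give
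$$
\mathbb P\{S<-2\}\le\Phi(-2/s)+0.56/s\le1/2-0.68/s+0.56/s<1/2 .
$$

**Step 2: Transfer.** We argue as in the classical symmetrization lemma. Condition on $\mathcal D$ and the latent laws. If $\overline{\mathbb Q}\notin\mathcal C_2$, some $g$ has $\overline{\mathbb Q}g>b(g)+2\operatorname{osc}(g)/k$. By Step 1, $\widehat{\mathbb Q}g>b(g)$ with conditional probability at least $1/2$. Taking expectations proves the inequality.

**Step 3: Sharpness.** Let $Y_i=(U_i,e_i)$ be uniform on $[0,1]\times\{\pm1\}$, with $\mathbb Q_i=\delta_{U_i}\otimes\mathrm{Unif}\{\pm1\}$. Fix $p\in(0,1)$ and choose $\tau$ with $\mathbb P\{\sum_iU_i>\tau\}=p$. For each $k$-point set $E\subset[0,1]$ with sum above $\tau$, put
$$
g_E(x,e)=\mathbf 1_E(x)+k^{-1/4}e,\qquad b(g_E)=1-k^{-7/8}.
$$
When $\sum_iU_i>\tau$, the set $E=\{U_1,\dots,U_k\}$ gives $\overline{\mathbb Q}g_E=1$. Hence $\mathbb P\{\overline{\mathbb Q}\notin\mathcal C_s\}\ge p$ for large $k$.

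Every admissible $E$ misses at least $(\tau-\sum_iU_i)_+$ of the points $U_i$. Thus $\widehat{\mathbb Q}\notin\mathcal C_0$ requires
$$
k^{-1/2}\sum_ie_i>k^{-1/4}\Big(\tau-\sum_iU_i\Big)_+-k^{-1/8}.
$$
By independence and the central limit theorem, this event has probability tending to $p/2$. ∎

## B Gaussian and Fourier Lemmas

Let $G\sim N(0,I)$, $\zeta=\xi-\theta$ and $\Delta=\mathbb E\zeta\zeta^\top$. Then $\operatorname{tr}\Delta=\delta^2$ and $\operatorname{Cov}\theta=I-\Delta$. If $\delta=0$, then $W=Z$, so we assume $\delta>0$. Write $\psi_U$ for the characteristic function of $U$, use the trace inner product for matrices, and define
$$
H(K)=\tfrac12\,\mathbb E\big[(I-GG^\top)\mathbf 1_K(G)\big].
$$
Constants $c$ and $C$ may change from line to line.

**Lemma 1.** *Let $K$ be compact and convex, with $\mathbb P\{G\in K\}>1/2$. Then $H(K)\succ0$. Moreover, $\mathbb P\{(I-\Delta)^{1/2}G\in K\}>\mathbb P\{G\in K\}$ whenever $0\preceq\Delta\preceq I$ and $\Delta\ne0$.*

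*Proof.* Fix a unit vector $v$, and set $S=v^\top G$ and $g(s)=\mathbb P\{G+sv\in K\}$. Then $g'(0)=\mathbb E[S\mathbf 1_K(G)]$ and $g''(0)=-2v^\top H(K)v$.

Ehrhard's inequality (1983) states that $\Phi^{-1}(\mathbb P\{G\in\cdot\})$ is concave under Minkowski averages of convex sets. Hence $\ell=\Phi^{-1}\circ g$ is concave, and $\ell(0)>0$. Since $g''=\varphi(\ell)(\ell''-\ell\ell'^2)$, we have $g''(0)<0$ whenever $g'(0)\neq0$.

Suppose $g'(0)=0$. By Prékopa's theorem, $p(s)=\mathbb P\{G\in K\mid S=s\}$ is log-concave, and it has compact support. So $\{p>g(0)\}$ is a bounded interval, with endpoints $s_1,s_2$, and
$$
g''(0)=\mathbb E\big[(S-s_1)(S-s_2)(p(S)-g(0))\big]<0 .
$$
This proves $H(K)\succ0$.

For $0\le s<1$, let $L_s=(I-s\Delta)^{-1/2}$. The derivative of $\mathbb P\{G\in L_sK\}$ is $\langle L_s\Delta L_s,H(L_sK)\rangle$. It is positive as long as the probability exceeds $1/2$, and hence on all of $[0,1)$. The origin is interior to $K$, since otherwise $K$ would lie in a half-space of probability $1/2$. So $\partial K$ is null for every centered Gaussian law, and the probability is continuous at $s=1$. ∎

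**Compactness.** Several proofs argue along sequences with $k\to\infty$, in which $P$ and $\Pi$ may vary subject to Assumption 2. Let $K_k$ be uniformly bounded closed convex sets with $\gamma(K_k)\le1/2-\varepsilon$. By Blaschke's selection theorem, we may pass to a subsequence with $K_k\to K$ in Hausdorff distance and $\Delta\to\Delta_\infty$.

The central limit theorem gives $Z\Rightarrow G$ and $W\Rightarrow(I-\Delta_\infty)^{1/2}G$. Hence $\mathbb P\{G\in K\}\ge1/2+\varepsilon$, and the origin is interior to $K$. For each $s\in(0,1)$ we eventually have $(1-s)K\subset K_k\subset(1+s)K$. Lemma 1 now gives
$$
H(K_k)\to H(K)\succ0,\qquad\text{and}\qquad \lim\,[\gamma(K_k)-\beta(K_k)]>0\ \text{ if }\Delta_\infty\ne0. \tag{1}
$$

**Lemma 2.** *There are $\delta_0,\eta,c_0,\rho\in(0,1)$, depending only on $(d,B)$, such that for $\delta\le\delta_0$ and $\psi\in\{\psi_\theta,\psi_\xi\}$,*
$$
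|\psi(\omega)|\le e^{-|\omega|^2/4}\quad(|\omega|\le\eta),\qquad |\psi(\omega)|\le\rho\quad(\eta\le|\omega|\le c_0/\delta).
$$
*For $\psi_\xi$, the second bound holds for all $|\omega|\ge\eta$.*

*Proof.* The first bound follows by Taylor expansion, because both vectors are bounded by $B$ and have covariance at least $(1-\delta_0^2)I$.

Let $\bar\xi$ be the $j_0$-fold sum in Assumption 2. It is bounded and has a bounded density. For $|\omega|\ge\eta$, the variable $\omega^\top\bar\xi$ modulo $2\pi$ therefore has a uniformly bounded density. So $|\psi_\xi(\omega)|$ is uniformly below $1$. Since $\mathbb E[\zeta\mid\theta]=0$,
$$
\psi_\xi(\omega)-\psi_\theta(\omega)=\mathbb E\big[e^{i\omega^\top\theta}(e^{i\omega^\top\zeta}-1-i\omega^\top\zeta)\big]. \tag{2}
$$
This has modulus at most $\delta^2|\omega|^2/2$. Choosing $c_0$ small completes the proof. ∎

Plancherel's identity gives $\int|\psi_\xi|^{2j_0}\le C$. With Lemma 2, this shows that $k^{-1/2}\sum_{i\le\ell}\xi_i$ has a uniformly bounded density when $\ell\ge k/200$ and $k$ is large. From now on, put
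$$
R=c_0\sqrt k/\delta .
$$

**Lemma 3.** *Let $k\to\infty$, $\delta\to0$ and $T\le k^3$. Suppose $|\psi_\theta|$ is uniformly below $1$ on $\eta\le|\omega|\le T/\sqrt k$. Then*
$$
\int_{|w|\le T}\Big|\psi_W(w)-\psi_Z(w)-\tfrac12w^\top\Delta w\,e^{-|w|^2/2}\Big|\,(1+|w|^{-1})\,dw=o(\delta^2).
$$

*Proof.* At $\omega=w/\sqrt k$,
$$
\psi_W(w)-\psi_Z(w)=(\psi_\theta-\psi_\xi)\sum_{j=0}^{k-1}\psi_\theta^{\,j}\psi_\xi^{\,k-1-j}.
$$
For fixed $w$, identity (2) gives $k(\psi_\theta-\psi_\xi)=\frac12w^\top\Delta w+O(\delta^2/\sqrt k)$. The summands tend to $e^{-|w|^2/2}$ uniformly in $j$. So the integrand divided by $\delta^2$ tends to zero pointwise.

On $|w|\le\eta\sqrt k$, this ratio is at most $C(|w|+|w|^2)e^{-|w|^2/8}$, and dominated convergence applies. On the remaining region, whose volume is polynomial in $k$, the ratio is exponentially small. ∎

## C Proof of Theorem 2

If either claim fails, it fails along a sequence with $k\to\infty$. For (a), we may take $k[\beta(K_k)-\gamma(K_k)]\to\infty$. Pass to a subsequence as in Appendix B. We first show that, eventually,
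$$
\gamma(K_k)-\beta(K_k)\ge c\delta^2-C\delta/\sqrt k-Ck^{-3}, \tag{3}
$$
where $c>0$ depends only on $K$ and $\Delta_\infty$. By (1), only the case $\delta\to0$ needs proof.

**Step 1: A band-limited minorant.** We use a construction of Colzani et al. (2011). Let $T=\min(R,k^3)$. Take a Schwartz probability density $\kappa$ whose Fourier transform is supported in the unit ball. Set
$$
\kappa_T(x)=T^d\kappa(Tx),\qquad e(x)=(1+T\operatorname{dist}(x,\partial K_k))^{-d-1}.
$$
The decay of $\kappa$ gives $|\mathbf 1_{K_k}-\mathbf 1_{K_k}*\kappa_T|\le Ce$. Since $e(x-y)\ge e(x)(1+T|y|)^{-d-1}$, we also have $e\le C\,e*\kappa_T$. The $s$-neighborhood of $\partial K_k$ has volume at most $C(s+s^d)$, so $\|e\|_1\le C/T$.

For a suitable constant $C$, the function $g=(\mathbf 1_{K_k}-Ce)*\kappa_T$ therefore satisfies $g\le\mathbf 1_{K_k}$ and $\|g-\mathbf 1_{K_k}\|_1=O(1/T)$. Its Fourier transform is bounded and supported in $|w|\le T$.

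**Step 2: Part (a).** Fourier inversion, Lemma 3 and Gaussian integration by parts give
$$
\mathbb Eg(W)-\mathbb Eg(Z)=\tfrac12\mathbb E\big[\langle\Delta,I-GG^\top\rangle g(G)\big]+o(\delta^2)=\langle\Delta,H(K)\rangle+o(\delta^2). \tag{4}
$$
Since $Z$ has a bounded density, $\mathbb Eg(Z)\ge\mathbb P\{Z\in K_k\}-C/T$. Together with $H(K)\succ0$, this proves (3). The right side of (3) is at least $-C/k$ for every $\delta$, which proves (a).

**Step 3: Part (b).** Pass to a further subsequence on which $k\delta^2$ is bounded or tends to infinity.

Suppose $k\delta^2\to\infty$. The proof of (3) applies to $K_k+x_k$ for any shifts with $|x_k|\le k^{-1/2}$, because the limit set is unchanged. Larger shifts have probability $o(1/k)$. So the averaged difference is eventually positive.

Suppose $k\delta^2$ is bounded. Then $T\ge ck$. Take $g(x)=\mathbb P\{x\in K_k+S\}$ and $s=\log k/k$. The Fourier transform of $g$ is bounded by $Ce^{-s^2|w|^2/2}$, and $|\psi_W-\psi_Z|\le\delta^2|w|^2/2$. Frequencies above $T$ therefore contribute at most
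$$
C\delta^2s^{-d-2}e^{-c\log^2k}=o(\delta^2).
$$
So (4) holds for this $g$, and its right side is eventually positive. ∎

## D Proof of Theorem 3

Until the last step, assume that $\delta\le\delta_0$ and that $k$ is large. Constants depend only on $(d,B,M)$. Put
$$
N=R^2,\qquad q(x)=(x-a)^\top A(x-a),\qquad \mathcal M(t)=\max\big(1/|t|,\ |t|/N\big)^{d/2}.
$$
Let $F_W$ and $F_Z$ be the distribution functions of $q(W)$ and $q(Z)$, with characteristic functions $\widehat F_W$ and $\widehat F_Z$. Then $\gamma(K)-\beta(K)=F_W(r)-F_Z(r)$.

Call a random vector $U$ *spread* if it has uniformly sub-Gaussian tails and
$$
\sup_x\mathbb P\{|U-x|\le s\}\le Cs^d\qquad\text{for all }s\ge1/R. \tag{5}
$$
Fix a Schwartz function $\chi$ with $|\chi|\ge1$ on $[-1,1]^d$ and Fourier transform supported in the unit ball.

**Step 1: Latent sums are spread.** Let $\bar\theta$ and $\bar\xi$ be the sums over $j_0$ instances. Decompose the law of $\bar\theta$ as $\sum_{j\ge0}\nu_j$. Here $\nu_0$ is the part where $|\bar\xi-\bar\theta|\le\delta$, and $\nu_j$ for $j\ge1$ is the part where $2^{j-1}\delta<|\bar\xi-\bar\theta|\le2^j\delta$.

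By Chebyshev's inequality, $\nu_j$ has mass at most $C4^{-j}$. Since $\bar\xi$ has a bounded density, each ball of radius $2\delta$ has $\nu_j$-mass at most $C2^{jd}\delta^d$. Hence
$$
\int_{|\omega|\le1/\delta}|\widehat\nu_j|^2\le\int|\widehat\nu_j(\omega)|^2|\chi(\delta\omega)|^2d\omega\le C\delta^{-d}\,\nu_j^{\otimes2}\{|x-x'|\le2\delta\}\le C2^{jd}.
$$
Using $|\widehat\nu_j|\le C4^{-j}$, the integral of $|\widehat\nu_j|^{d+2}$ over the same ball is at most $C2^{-jd}$. Minkowski's inequality gives
$$
\int_{|\omega|\le1/\delta}|\psi_\theta|^{j_0(d+2)}\le C .
$$
For $\ell\ge k/200$, Lemma 2 now yields
$$
\int_{|w|\le R}|\psi_\theta(w/\sqrt k)|^\ell\,dw\le C+Ck^{d/2}\rho^{\,\ell-j_0(d+2)}\le C .
$$
Esseen's concentration inequality (1966) bounds the left side of (5) by $Cs^d\int_{|w|\le1/s}|\psi_U|$. So (5) holds for $k^{-1/2}\sum_{i\le\ell}\theta_i$.

Adding independent terms preserves (5), and Hoeffding's inequality controls the tails. Thus $k^{-1/2}$ times a sum of at most $k$ independent copies of $\theta$ or $\xi$ is spread whenever at least $k/200$ terms are of one kind. For such sums of $\xi$ alone, and for $N(0,I/2)$, the bound (5) holds for all $s>0$.

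**Step 2: A bilinear bound.** Let $U$ and $V$ be independent and spread. Let $b$ and $b'$ take values in $\ell^2$, with norms at most $(1+|x|)^2$ at each $x$. We claim that
$$
\Big|\mathbb E\Big[e^{2itU^\top AV}\sum_lb_l(U)b'_l(V)\Big]\Big|\le C\mathcal M(t),\qquad|t|\ge1. \tag{6}
$$
This is a form of the double large sieve of Bombieri and Iwaniec (1986).

First take scalar $b$ and $b'$, each supported on a unit cube. Translating the cubes to the origin only multiplies $b$ and $b'$ by unimodular functions. Put $s=\max(1/|t|,1/R)$ and
$$
h(y)=\chi(y)\,\mathbb E\big[b(U)e^{2itU^\top Ay}\big].
$$
When $\int|h|^2$ is expanded, only pairs of points at distance at most $C/|t|$ contribute. By (5), $\int|h|^2\le Cs^d\,\mathbb E|b(U)|^2$.

The spectrum of $h$ lies in a ball of radius $C|t|$. Hence $h=h*\kappa_t$, where $\kappa_t(y)=|t|^d\kappa(|t|y)$ for a fixed Schwartz function $\kappa$. It follows that $|h|^2\le C|h|^2*|\kappa_t|$. By (5), $\sup_y\mathbb E|\kappa_t(V-y)|\le C|t|^ds^d$. Therefore
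$$
\mathbb E|h(V)|^2\le C(|t|s^2)^d\,\mathbb E|b(U)|^2=C\mathcal M(t)^2\,\mathbb E|b(U)|^2 .
$$
So the scalar bilinear form is at most $C\mathcal M(t)\|b(U)\|_2\|b'(V)\|_2$.

Now sum over $l$ by Cauchy–Schwarz, and then over pairs of cubes in a unit tiling. The tail bounds give $\sum_E(\mathbb E[(1+|U|)^4\mathbf 1_E(U)])^{1/2}\le C$, where $E$ ranges over the cubes, and likewise for $V$. This proves (6).

Splitting $W$ and $Z$ into halves, we obtain for $|t|\ge1$, uniformly in $a$,
$$
|\widehat F_W(t)|\le C\mathcal M(t),\qquad|\widehat F_Z(t)|\le C|t|^{-d/2}. \tag{7}
$$

**Step 3: A large value forces a low-rank component.** Set $m=68$ and write
$$
W=\sum_{j=1}^m(U_j+V_j)+W_0 .
$$
The $U_j$ and $V_j$ are i.i.d. sums over blocks of $\lfloor k/(2m)\rfloor$ instances, and $W_0$ collects the rest. Their common law $\nu$ is spread.

The kernel $T_t(x,y)=e^{2itx^\top Ay}$ has a singular value decomposition $\sum_ls_l\,a_l(x)a'_l(y)$ in $L^2(\nu\otimes\nu)$, with $\sum_ls_l^2=1$. Given $\lambda\in(0,1]$, put $\tau=\lambda/(2m)$. Let $L_t$ be the part of this expansion with $s_l>\tau$, and define
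$$
p_t=\sum_{s_l>\tau}s_l^2=\mathbb E|L_t|^2=\mathbb E\big[T_t\overline{L_t}\big]\le1 .
$$
Bessel's inequality gives $\sum_ls_l^2|a_l(x)|^2\le1$ and $\sum_ls_l^2|a'_l(y)|^2\le1$ almost everywhere. Consequently,
$$
L_t(x,y)=\sum_lb_l(x)b'_l(y)\quad\text{with}\quad\|b(x)\|\le1,\ \ \|b'(y)\|\le1/\tau. \tag{8}
$$

Write $e^{itq(W)}=\Xi\prod_jT_t(U_j,V_j)$. Because $q$ is quadratic, fixing all blocks except $U_j$ and $V_j$ makes $\Xi$ a product of a unimodular function of $U_j$ and one of $V_j$.

Replace the $m$ factors $T_t$ by $L_t$, one at a time. The operator norm of $T_t-L_t$ is at most $\tau$, and $\mathbb E|L_t|\le p_t^{1/2}\le1$. So each replacement changes the expectation by at most $\tau$, and
$$
|\widehat F_W(t)|\le m\tau+p_t^{m/2}.
$$
On the level set $E_\lambda=\{t:|\widehat F_W(t)|>\lambda\}$, we thus have $p_t\ge p:=(\lambda/2)^{2/m}$.

**Step 4: Large values are sparse.** We use a second-moment argument of Halász–Montgomery type. For $t\in E_\lambda$, the function $X_t=T_t\overline{L_t}/p_t$ has mean $1$ and second moment at most $1/p$ under $\nu\otimes\nu$. Moreover,
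$$
X_t\overline{X_{t'}}=T_{t-t'}\,\overline{L_t}L_{t'}/(p_tp_{t'}).
$$
Taking tensor products in (8) and applying (6) gives
$$
|\mathbb EX_t\overline{X_{t'}}|\le C\tau^{-2}p^{-2}\mathcal M(t-t'),\qquad|t-t'|\ge1 .
$$
Choose $D=C_1\lambda^{-(4+8/m)/d}$, with $C_1\ge1$ so large that this bound is at most $1/2$ whenever $D\le|t-t'|\le N/D$.

Suppose $t_1,\dots,t_\ell\in E_\lambda$ are $D$-separated and lie in an interval of length $N/D$. Then
$$
\ell^2\le\mathbb E\Big|\sum_jX_{t_j}\Big|^2\le\ell/p+\ell^2/2,
$$
so $\ell\le2/p$. Taking a maximal separated subset shows that $E_\lambda$ has measure at most $4D/p$ in any such interval.

Now let $R\le T\le N$. By (7), $E_\lambda$ meets $[T,2T]$ only if
$$
\lambda\le\lambda_T:=\min\{1,\ C(T/N)^{d/2}\}.
$$
For such $\lambda$ we have $D\ge cN/T$. Hence
$$
|E_\lambda\cap[T,2T]|\le\frac{4D}p\Big(1+\frac{TD}N\Big)\le C\frac TN\frac{D^2}p\le C\frac TN\lambda^{-17/18}.
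$$
The last inequality uses $(8+16/m)/d+2/m\le17/18$, which is where $d\ge9$ enters.

Integrating over $\lambda\le\lambda_T$ bounds $\int_T^{2T}|\widehat F_W(t)|\,dt/t$ by $CN^{-1}(T/N)^{d/36}$. Summing over dyadic $T$ gives
$$
\int_{R\le|t|\le N}\frac{|\widehat F_W(t)|}{|t|}\,dt\le\frac CN\le\frac{C\delta^2}k. \tag{9}
$$

**Step 5: Low frequencies.** Use Lindeberg's replacement scheme, with
$$
S_j=k^{-1/2}\Big(\sum_{i<j}\xi_i+\sum_{i>j}\theta_i\Big),\qquad g_j(x)=\mathbb Ee^{itq(S_j+x)}.
$$
Expand each replacement around $\theta_j$. The linear term has mean zero, so
$$
\widehat F_Z(t)-\widehat F_W(t)=\frac1k\sum_j\mathbb E\int_0^1(1-s)\,\zeta^\top\nabla^2g_j\Big(\frac{\theta+s\zeta}{\sqrt k}\Big)\zeta\,ds. \tag{10}
$$
The Hessian of $e^{itq}$ is $[2itA-4t^2A(x-a)(x-a)^\top A]\,e^{itq}$. For $|t|\le1$, we bound it directly. For $|t|\ge1$, we split $S_j$ into two spread halves and apply (6). This gives
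$$
|\widehat F_W(t)-\widehat F_Z(t)|\le C(1+|a|)^2\delta^2\min\big(|t|,|t|^{2-d/2}\big),\qquad|t|\le R. \tag{11}
$$

**Step 6: Conclusion.** We use Esseen's smoothing inequality (1945). Let $F$ be a distribution function. Let $F_0$ have bounded variation, the same limits at $\pm\infty$, and $|F_0'|\le L$. Then
$$
\sup|F-F_0|\le C\int_{|t|\le N}\frac{|\widehat F-\widehat F_0|}{|t|}\,dt+\frac{CL}N .
$$

For (b), take $F=F_W$ and $F_0=F_Z$. By (7), $F_Z'$ is bounded and $\int_R^\infty|\widehat F_Z|\,dt/t\le CR^{-d/2}\le C/N$. Combining this with (9) and (11) proves (b) for $\delta\le\delta_0$. For $\delta>\delta_0$, the claim holds with $C=\delta_0^{-2}$.

Suppose (a) fails. Then there is a sequence with $k\to\infty$ and
$$
\limsup\,[\gamma(K_k)-\beta(K_k)]/\delta^2\le0 .
$$
Since $\gamma(K_k)\ge\varepsilon$, Chebyshev's inequality bounds $r$. Pass to a subsequence as in Appendix B on which $A$ and $a$ also converge. By (1), $\delta\to0$.

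Let $J(r)=\langle\Delta,H(\{q\le r\})\rangle$. Its Fourier–Stieltjes transform is
$$
\widehat J(t)=\tfrac12\mathbb E\big[\langle\Delta,I-GG^\top\rangle e^{itq(G)}\big]=-\tfrac12\mathbb E\big\langle\Delta,(\nabla^2e^{itq})(G)\big\rangle .
$$
Applying (6) to two Gaussian halves when $|t|\ge1$, we get $|\widehat J(t)|\le C\delta^2\min(|t|,|t|^{-d/2})$. In particular, $J'$ is bounded.

As $\delta\to0$, we have $S_j\Rightarrow G$ uniformly in $j$, with uniformly sub-Gaussian tails. So (10) gives $\widehat F_W(t)-\widehat F_Z(t)=\widehat J(t)+o(\delta^2)$ for each fixed $t$.

Apply the smoothing inequality with $F_0=F_Z+J$. The range $|t|\le R$ contributes $o(\delta^2)$, by (11) and dominated convergence. The remaining terms are $o(\delta^2)$, by (7), (9) and the bound on $\widehat J$. Hence
$$
\gamma(K_k)-\beta(K_k)=\langle\Delta,H(K_k)\rangle+o(\delta^2).
$$
Since $H(K_k)\to H(K)\succ0$, this is a contradiction. Finally, point-mass latent laws give $\delta=0$ and attain $\beta(K)=\gamma(K)$. ∎

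## E Proofs of Corollaries 1 and 2

In standardized coordinates, $\mathfrak U_\alpha$ is an ellipsoid $K$ of the form in Theorem 3, with center $a=\sqrt k\,\Sigma^{-1/2}(\widehat\mu-\mu)$. The training sample has at least $k$ instances, so $\mathbb E|a|^2\le d$ and $\mathbb E|a|^4\le C$.

For $k\ge j_0$, the scores are continuously distributed. Given the training sample, $\Gamma=\gamma(K)$ is therefore $\mathrm{Beta}(\ell,n+1-\ell)$, where $\ell=\lfloor\alpha(n+1)\rfloor$. In particular, $\Gamma$ is independent of $a$ and has mean $\ell/(n+1)$.

Let $\varepsilon=\frac12\min(\alpha,\frac12-\alpha)$ and $p_n=\mathbb P\{\Gamma\notin[\varepsilon,\frac12-\varepsilon]\}$, so that $p_n\to0$. Take $c$ from Theorem 3(a) with $M'=\sqrt{2d}$, and take $C$ from Theorem 3(b). Choose $M''\ge M'$ and $n_0$ such that, for $n\ge n_0$,
$$
C\,\mathbb E\big[(1+|a|)^2;\,|a|>M''\big]\le c/8,\qquad Cp_n\,\mathbb E(1+|a|)^2\le c/8,\qquad p_n\le1/2 .
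$$
Take $k$ large enough for part (b), and for part (a) with both $M'$ and $M''$.

When $\Gamma\in[\varepsilon,\frac12-\varepsilon]$, the difference $\gamma(K)-\beta(K)$ is nonnegative on $\{|a|\le M''\}$. It is at least $c\delta^2$ on $\{|a|\le M'\}$, which has probability at least $1/2$. Part (b) covers all other cases. Hence
$$
\mathbb E[\gamma(K)-\beta(K)]\ge\big(\tfrac14-\tfrac18-\tfrac18\big)c\delta^2=0 .
$$
Point-mass latent laws give $\beta(K)=\gamma(K)$, which proves Corollary 1.

On the coverage event, for all $z$ and $v$,
$$
\overline{\mathbb Q}c(z,\cdot)=v^\top\overline{\mathbb Q}f+\overline{\mathbb Q}[c(z,\cdot)-v^\top f]\le v^\top\widehat\mu+\widehat r\|v\|_{\widehat A^{-1}}+\sup_y[c(z,y)-v^\top f(y)].
$$
This proves Corollary 2. ∎

## F Proof of Theorem 4

Take $d=1$ and $f=c$, with $P$ fixed. The local limit theorem shows that the density of $Z$ converges uniformly to $\varphi$. We prove that for every sequence $x_k\to u$,
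$$
\sup_{\Pi\in\mathfrak M(P)}\mathbb P\{W>x_k\}=\mathbb P\{Z>x_k\}+\frac{3\varphi(u)}{2uk}+o(1/k). \tag{12}
$$
Taking $x_k$ to be the $(1-\alpha)$-quantile of $Z$ gives the first claim. Raising that quantile by $s/k$ lowers the right side by $\varphi(u)s/k+o(1/k)$. The smallest valid threshold thus corresponds to $s=3/(2u)+o(1)$. Multiplying by $\sigma/\sqrt k$ gives the second claim.

**Step 1: The cost of lattice structure.** Suppose $\delta\to0$, $|\omega|\ge\eta$ and $|\psi_\theta(\omega)|\to1$. Lemma 2 forces $|\omega|\to\infty$. Let $\|\cdot\|_{\mathbb T}$ denote distance to $2\pi\mathbb Z$.

There are phases $s$ with $\mathbb E\|\omega\theta-s\|_{\mathbb T}^2\to0$. By the Riemann–Lebesgue lemma, $\omega\xi-s$ becomes uniform modulo $2\pi$, so $\mathbb E\|\omega\xi-s\|_{\mathbb T}^2\to\pi^2/3$. The triangle inequality in $L^2$ gives $\liminf|\omega|\delta\ge\pi/\sqrt3$.

Hence, for each $\epsilon\in(0,1)$, Lemma 3 applies whenever
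$$
T\le\min\Big\{k^3,\ \frac{(1-\epsilon)\pi\sqrt k}{\sqrt3\,\delta}\Big\}. \tag{13}
$$

**Step 2: Upper bound.** Beurling's function (see Vaaler, 1985) provides a smooth $b\ge\mathbf 1_{[0,\infty)}$ with the following properties:

- It equals $\mathbf 1_{[0,\infty)}$ on $\mathbb Z$.
- It satisfies $\int(b-\mathbf 1_{[0,\infty)})=1/2$.
- Its derivative is integrable, and $\Lambda(s)=\int b'(x)e^{-2\pi isx}dx$ is continuous, equals $1$ at $0$, and vanishes for $|s|\ge1$.

Put $g(x)=b(T(x-x_k)/(2\pi))$. As $T\to\infty$, the local limit theorem gives
$$
\mathbb Eg(Z)=\mathbb P\{Z>x_k\}+(\varphi(u)+o(1))\,\pi/T .
$$
Integration by parts and Parseval's identity give
$$
\mathbb Eg(W)-\mathbb Eg(Z)=\frac1{2\pi}\int_{-T}^T\Lambda(w/T)\,e^{-iwx_k}\,\frac{\psi_W(w)-\psi_Z(w)}{iw}\,dw. \tag{14}
$$
When $\delta\to0$ and (13) holds, Lemma 3 shows that (14) equals $\frac12\varphi'(u)\delta^2+o(\delta^2)$. Thus
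$$
\mathbb Eg(W)=\mathbb P\{Z>x_k\}+\varphi(u)\Big(\frac\pi T-\frac{u\delta^2}2\Big)+o(T^{-1}+\delta^2). \tag{15}
$$
Take equality in (13). Since $\mathbb P\{W>x_k\}\le\mathbb Eg(W)$, maximizing the resulting quadratic in $\delta$ bounds the excess by
$$
\frac{3\varphi(u)+o(1)}{2u(1-\epsilon)^2k}.
$$
Along any subsequence with $\delta\to\delta_\infty>0$, we have $W\Rightarrow N(0,1-\delta_\infty^2)$, and the excess is eventually negative. Letting $\epsilon\downarrow0$ proves the upper bound in (12).

**Step 3: Conditional means on a lattice.** Let $h\to0$, and let $\mathcal L$ be any translate of $h\mathbb Z$. We construct a random label $\theta\in\mathcal L$ with
$$
\mathbb E[\xi\mid\theta]=\theta,\qquad\delta^2\le(1+o(1))\,h^2/12. \tag{16}
$$

First consider a law on an interval of length $\ell\ge12\kappa h$ whose density varies by a factor of at most $\kappa$. Its variance $v$ is at least $\ell^2/(12\kappa)\ge h\ell$. Write its mean as $\bar y=x+ph$, with $x\in\mathcal L$ and $0\le p<1$. Give a point $y$ the label $x+h$ with probability
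$$
p+p(1-p)\,h\,(y-\bar y)/v\in[0,1],
$$
and the label $x$ otherwise. The conditional mean given each label equals that label, and the mean squared error is at most $\ell^2$. Call this operation *pooling*.

Let $\kappa\ge2$ bound the ratio of values of the density of $\xi$, and set $j=\lceil12\kappa\rceil$. Partition the line into cells of length $h$ centered on $\mathcal L$. From the support, remove two end intervals with lengths in $[jh,(j+1)h]$, leaving a union of cells. Pooling these two intervals contributes $O(h^3)$ to $\delta^2$.

Let $\epsilon_h$ be $h$ plus the modulus of continuity of the density at scale $h$. On each remaining cell, split the density into two parts. The first is constant, equal to the cell minimum less $\epsilon_h$, and is positive for small $h$. The second is a remainder with values in $[\epsilon_h,2\epsilon_h]$.

Label each constant part by its cell center, which contributes at most $h^2/12$ in total. Pool the remainder over runs of between $j$ and $2j$ cells, which contributes $O(\epsilon_hh^2)$. This proves (16). Taking $\mathbb Q$ to be the conditional law of $Y$ given $\theta$ defines a member of $\mathfrak M(P)$.

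**Step 4: Lower bound.** Choose
$$
h=\frac6{u\sqrt k},\qquad\mathcal L=\frac{x_k}{\sqrt k}+h\mathbb Z,\qquad T=\frac{2\pi\sqrt k}h .
$$
Then $W\in x_k+(2\pi/T)\mathbb Z$. The interpolation property of $b$ gives $\mathbb P\{W\ge x_k\}=\mathbb Eg(W)$.

By (16), the value $T/2$ satisfies (13) with $\epsilon=1/4$. So Lemma 3 handles the range $|w|\le T/2$ in (14). On $T/2\le|w|\le T$, the function $\psi_Z$ is exponentially small, and periodicity gives
$$
|\psi_W(w)|=|\psi_W(T-|w|)|\le e^{-(T-|w|)^2/4}+e^{-ck}.
$$
Since $\Lambda$ is continuous and $\Lambda(\pm1)=0$, this range contributes $o(1/T)$. Hence (15) still holds, and (16) yields
$$
\mathbb P\{W\ge x_k\}-\mathbb P\{Z>x_k\}\ge\varphi(u)\Big(\frac h{2\sqrt k}-\frac{uh^2}{24}\Big)+o(1/k)=\frac{3\varphi(u)}{2uk}+o(1/k).
$$
Applying this to $x_k+k^{-2}$ gives the same bound for the event $\{W>x_k\}$. This proves (12). ∎

**Intervals.** Adjust $h$ by a factor $1+O(1/k)$ so that both points $\pm(x_k+k^{-2})$ lie on the lattice of $W$. Step 4 then applies to both tails. The interval $[-x_k,x_k]$ therefore has price at least $3\varphi(u)/(uk)+o(1/k)$, which is positive for large $k$. So Theorem 3(a) fails for $d=1$.
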